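# A Short Proof of Local Convergence for the Levenberg-Marquardt SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the local convergence theorem of Burger and Mühlhuber for the *Levenberg-Marquardt SQP method*. Our hypotheses are implied by theirs: the state equation is affine in the parameter and satisfies two nonlinearity conditions, the penalty parameters do not exceed the first one or decrease too fast, and the initial error and weighted initial residual are small. Strong convergence of the parameters follows from one inequality for a single step, applied first to the whole error and then to its low spectral part.

For noisy data and a sufficiently large discrepancy constant, the stopped iterates converge to the same solution, provided that no exact-data iterate fits the data while violating the state equation. This proviso is absent from the original statement, and we show that it is necessary.

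**Keywords:** Parameter Identification, Sequential Quadratic Programming, Iterative Regularization, Spectral Projectors.

**AMS Subject Classification (2020):** 65J20, 47J06, 90C55

## 1 Introduction

Recovering a coefficient or a source in a differential equation from observations of its solution is usually an ill-posed problem, and iterations with early stopping are a standard remedy (cf. e.g. [3, 9]). The *Levenberg-Marquardt sequential quadratic programming* (LMSQP) method of Burger and Mühlhuber [1] updates state and parameter together and imposes the state equation only in linearized form. We refer to [8] for later methods that work in the product space.

The main result of [1] is the local strong convergence of this method for exact data [1, Theorem 3.4], with its counterpart for noisy data [1, Theorem 3.5]. The difficult part is the strong convergence of the parameters. We obtain it as one would for a linear problem, by splitting the error with the spectral projectors of one fixed operator. The high part tends to zero with the residual. The low part can grow only by summable amounts, whatever the cut-off.

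This proves the theorem for exact data in full. The theorem for noisy data is false as stated in one degenerate situation, in which the discrepancy principle accepts an iterate that violates the state equation. We identify this situation exactly and prove the theorem in all other cases. All our references to statements of [1], including this correction, concern the preprint version.

The rest of this section fixes the setting and reviews earlier proofs. Section 2 reduces the method to the parameter space and derives the basic inequality. The convergence theorems are proved in Section 3, the degenerate situation is illustrated in Section 4, and Section 5 contains closing remarks.

### 1.1 Notations and Definitions

Let $X,Y$ be real Banach spaces, let $Q,Z$ be real Hilbert spaces, and let $E\in\mathcal L(X,Z)$. The state $u$ and the parameter $q$ are linked by

$$e(u,q):=A(u)+N(u,q)=f, \tag{1.1}$$

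where $e:X\times Q\to Y$ is continuously Fréchet-differentiable and $N(u,\cdot)\in\mathcal L(Q,Y)$ for each $u$. Given $z\in Z$, a *solution* is a pair that satisfies (1.1) and $Eu=z$. We fix a solution $(\hat u,\hat q)$ and consider data with $\|z^\delta-z\|\le\delta$. Closed balls are denoted by $B_R(\cdot)$.

The Taylor remainder is

$$r(u,q):=f-e(u,q)-e'(u,q)(\hat u-u,\hat q-q).$$

Wherever $e_u(u,q)$ has a bounded inverse, we put

$$T(u,q):=Ee_u(u,q)^{-1},\qquad G(u,q)h:=-T(u,q)N(u,h).$$

### 1.2 Earlier Convergence Proofs

The standard proof of strong convergence for nonlinear iterative regularization is due to Hanke, Neubauer and Scherzer [6], and was carried over to the Levenberg-Marquardt method by Hanke [5]. Between two given indices one selects a third with minimal residual, and tests all intermediate steps against the error at that index. This argument is still used in recent work (cf. e.g. [4, Theorem 3.7]). Kindermann [10] gave a variant for gradient methods, which also tests earlier steps against a later error.

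The only proof for the LMSQP-method known to us is the one in [1], and it follows this pattern. It minimizes the sum of two consecutive residuals, expresses the steps by Lagrange multipliers, and estimates three sums that couple the linearizations at different iterates. Our argument needs no selected index, multipliers or coupled sums. We retain from [1] the elimination of the state and the idea of adding a weighted residual to the squared error. The passage from exact to noisy data follows [6].

Spectral calculus for the derivative at the solution has been applied to the ordinary Levenberg-Marquardt method by Jin [7] and by Clason and Nhu [2]. They use geometric penalty parameters and assume that the derivatives differ by factors close to the identity, neither of which is assumed here. Separate energy estimates for low and high frequencies are familiar from the decay theory of the Navier-Stokes equations (cf. [11, 12]), and our splitting is of the same kind.

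### 1.3 Spectral Projectors

Apart from Banach's fixed point theorem, we use only the following standard consequence of the spectral theorem (cf. [3, Section 2.3]).

**Theorem 1.1.** *Let $G\in\mathcal L(Q,Z)$, and let $P_t$ be the spectral projector of $G^*G$ for the interval $[0,t]$. Then $P_0$ is the orthogonal projector onto $\ker G$, and for all $h\in Q$ and $t>0$,*

$$\|GP_th\|\le\|Gh\|,\qquad t\,\|(I-P_t)h\|^2\le\|Gh\|^2. \tag{1.2}$$

*Moreover, $P_th\to P_0h$ as $t\downarrow0$.*

## 2 The LMSQP-Method

**Method 1 (LMSQP, [1]).** Choose $(u_0,q_0)\in X\times Q$ and positive numbers $\beta_k$. The iterate $(u_{k+1},q_{k+1})$ minimizes

$$\tfrac12\|Eu-z^\delta\|^2+\tfrac{\beta_k}{2}\|q-q_k\|^2 \tag{2.1}$$

subject to

$$e(u_k,q_k)+e'(u_k,q_k)(u-u_k,q-q_k)=f. \tag{2.2}$$

We write $y_k:=Eu_k-z^\delta$ for the residual. For $\delta>0$, the *discrepancy principle* with constant $\tau$ stops at the first index $k_*$ with $\|y_{k_*}\|\le\tau\delta$. If there is no such index, or if $\delta=0$, we set $k_*=\infty$.

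### 2.1 Well-Posedness of the Iteration

Put $K_k:=e_u(u_k,q_k)$ and $G_k:=G(u_k,q_k)$.

**Proposition 2.1.** *If $K_k$ has a bounded inverse, then (2.1), (2.2) has a unique minimizer. It depends continuously on $(u_k,q_k,z^\delta)$ and satisfies*

$$\beta_k(q_{k+1}-q_k)=-G_k^*y_{k+1}. \tag{2.3}$$

*Proof.* Since $e$ is affine in $q$, the constraint (2.2) is equivalent to

$$u=u_k-K_k^{-1}\big(e(u_k,q)-f\big). \tag{2.4}$$

For $q=\hat q$ the right-hand side equals $\hat u+K_k^{-1}r(u_k,q_k)$. On the constraint set, $Eu-z^\delta$ is therefore the affine function

$$\ell_k(q):=z-z^\delta+T(u_k,q_k)\,r(u_k,q_k)+G_k(q-\hat q). \tag{2.5}$$

It remains to minimize $\|\ell_k(q)\|^2+\beta_k\|q-q_k\|^2$ over $Q$. The unique minimizer is

$$q_{k+1}=q_k-(\beta_kI+G_k^*G_k)^{-1}G_k^*\ell_k(q_k).$$

This formula and (2.4) give the continuity. Since $\ell_k(q_{k+1})=y_{k+1}$, the normal equation is (2.3). □

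### 2.2 An Inequality in the Parameter Space

Let $P$ be an orthogonal projector on $Q$ and let $s\in Q$. From $\|a\|^2-\|b\|^2\le2\langle a-b,a\rangle$ and (2.3) we obtain

$$\|P(q_{k+1}-s)\|^2-\|P(q_k-s)\|^2\le-\frac{2}{\beta_k}\big\langle y_{k+1},\,G_kP(q_{k+1}-s)\big\rangle. \tag{2.6}$$

We shall use (2.6) with $P=I$ to prove monotonicity, and with $P=P_t$ to prove convergence.

## 3 Convergence Analysis

### 3.1 Preliminary Results

**Assumption 1.** There are a neighborhood $U$ of $(\hat u,\hat q)$, on which $e_u$ is boundedly invertible, and constants $0<\gamma_1<1$ and $\gamma>0$ such that

$$\|T(u,q)\,r(u,q)\|\le\gamma_1\|Eu-z\|, \tag{3.1}$$

$$\|T(u,q)\,e_u(v,s)w\|\le\gamma\|Ew\| \tag{3.2}$$

for all $(u,q),(v,s)\in U$ and $w\in X$. Furthermore, for some $\kappa\ge1$ and all $k\ge1$,

$$\beta_k\le\beta_0,\qquad \beta_{k-1}\le\kappa^2\beta_k,\qquad \kappa\gamma_1<1,\qquad \tau>\frac{\kappa(1+\gamma_1)}{1-\kappa\gamma_1}. \tag{3.3}$$

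For exact data $\tau$ does not enter the method, and any admissible value may be fixed.

We now specify how close the initial value has to be. As $e'$ is continuous, we may take $U=B_R(\hat u)\times B_R(\hat q)$ with $R>0$ so small that, for some $M\ge1$,

$$\|I-e_u(p)^{-1}e_u(p')\|\le\tfrac12,\qquad \|e_u(p)^{-1}e_q(p)\|\le M,\qquad\forall\,p,p'\in U. \tag{3.4}$$

Next we choose $\varepsilon>0$ so small that, with $\eta:=\gamma_1+\gamma\varepsilon/R$,

$$2M\varepsilon\le R,\qquad \theta:=\kappa\Big(\eta+\frac{1+\eta}{\tau}\Big)<1. \tag{3.5}$$

This is possible because (3.3) gives $\theta<1$ for $\varepsilon=0$. The condition on the initial value is

$$\|u_0-\hat u\|\le R,\qquad \|q_0-\hat q\|^2+\beta_0^{-1}\|Eu_0-z\|^2<\varepsilon^2. \tag{3.6}$$

**Remark.** These hypotheses follow from those of [1, Theorems 3.4 and 3.5].

- Condition (3.1) is a local version of [1, (3.5)]. Adding [1, (3.14)] and [1, (3.15)] gives (3.2) with $\gamma=\gamma_2+\gamma_3$.
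- With $\kappa=\sup_k\sqrt{\beta_{k-1}/\beta_k}$, the conditions on $\beta_k$ are the same as there. The lower bound for $\tau$ in [1, (3.9)] exceeds ours by $2$.
- The numbers $R$ and $\varepsilon$ are fixed once, from the problem and the constants $\gamma_1,\gamma,\kappa,\tau$, without reference to the initial value. In [1] one has $\|u_0-\hat u\|\le\zeta$. For $\delta=0$ or $\delta\to0$, condition [1, (3.7)] bounds the sum in (3.6) by $\rho^2$ (we read its undefined symbol $\epsilon_h$ as zero). Hence $\zeta$ and $\rho$ are "sufficiently small" as soon as $\zeta\le R$ and $\rho<\varepsilon$.

Condition (3.2) is used only for the following comparison of two linearizations.

**Lemma 3.1.** *Under Assumption 1, for all $(u,q),(v,s)\in U$ and $h\in Q$,*

$$\|G(u,q)h\|\le\gamma\|G(v,s)h\|+\frac{\gamma}{R}\,\|h\|\,\|Eu-Ev\|. \tag{3.7}$$

*Proof.* Write $T=T(u,q)$. By homogeneity we may assume $\|h\|=R$. Taking $w=e_u(v,s)^{-1}N(v,h)$ in (3.2) gives

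$$\|TN(v,h)\|\le\gamma\|G(v,s)h\|.$$

Since $2N(\cdot,h)=e(\cdot,\hat q+h)-e(\cdot,\hat q-h)$, integrating (3.2) along the segment from $v$ to $u$ gives

$$\|T(N(u,h)-N(v,h))\|\le\gamma\|Eu-Ev\|.$$

Adding the two estimates proves (3.7). □

We introduce

$$\hat G:=G(\hat u,\hat q),\qquad S:=B_\varepsilon(\hat q)\cap(\hat q+\ker\hat G),\qquad a_k:=\|y_k\|^2/\beta_{k-1},$$

where $\beta_{-1}:=\beta_0$. Although (3.1) refers to $\hat q$ alone, monotonicity holds with respect to every point of $S$. This matters for noisy data, since the limit of the iteration need not be $\hat q$.

**Lemma 3.2.** *Let Assumption 1 and (3.6) hold, and let $\delta\ge0$ be sufficiently small. Then the iterates up to index $k_*$ exist and lie in $B_R(\hat u)\times B_\varepsilon(\hat q)\subset U$. For $k<k_*$ and all $s\in S$,*

$$\|q_{k+1}-s\|^2+a_{k+1}\le\|q_k-s\|^2+\theta^2a_k. \tag{3.8}$$

*For $k<k_*$ and all $(v,s)\in U$ with $e(v,s)=f$,*

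$$\|u_{k+1}-v\|\le\tfrac12\|u_k-v\|+M\|q_{k+1}-s\|. \tag{3.9}$$

*Moreover, $(1-\theta^2)\sum_{k<k_*}a_k\le\varepsilon^2$, and $k_*$ is finite if $\delta>0$.*

*Proof.* Suppose that $(u_k,q_k)\in U$ and $k<k_*$, so that $\tau\delta\le\|y_k\|$. For $s\in S$, Lemma 3.1 gives $\|G_k(s-\hat q)\|\le(\gamma\varepsilon/R)\|Eu_k-z\|$. With (2.5) and (3.1) it follows that

$$\|\ell_k(s)\|\le\delta+\eta\|Eu_k-z\|\le\eta\|y_k\|+(1+\eta)\delta\le\frac{\theta}{\kappa}\|y_k\|. \tag{3.10}$$

Since $G_k(q_{k+1}-s)=y_{k+1}-\ell_k(s)$, the right-hand side of (2.6) for $P=I$ is at most

$$\beta_k^{-1}\big(\|\ell_k(s)\|^2-\|y_{k+1}\|^2\big)\le\theta^2a_k-a_{k+1}.$$

This is (3.8).

If $(v,s)\in U$ and $e(v,s)=f$, then (2.4) gives

$$u_{k+1}-v=\Big[u_k-v-K_k^{-1}\big(e(u_k,s)-e(v,s)\big)\Big]-K_k^{-1}N(u_k,q_{k+1}-s).$$

The mean value inequality and (3.4) yield (3.9).

By (3.6) we have $\|q_0-\hat q\|^2+a_0\le\varepsilon^2$ for small $\delta$. Using (3.8) and (3.9) with $(v,s)=(\hat u,\hat q)$, we find inductively that

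$$\|q_{k+1}-\hat q\|^2+a_{k+1}\le\varepsilon^2,\qquad \|u_{k+1}-\hat u\|\le R/2+M\varepsilon\le R.$$

So the iterates stay in the stated set. Summing (3.8) gives the bound on $\sum a_k$. If $\delta>0$, each term of this sum is at least $\tau^2\delta^2/\beta_0$, so $k_*$ is finite. □

### 3.2 Convergence for Exact Data

**Theorem 3.3 (Convergence for Exact Data).** *Let Assumption 1 and (3.6) hold, and let $\delta=0$. Then the LMSQP-iterates converge in $X\times Q$ to a pair $(\bar u,\bar q)\in U$ with $e(\bar u,\bar q)=f$, $E\bar u=z$ and $\bar q\in S$.*

*Proof.* Put $\sigma_k:=\|y_k\|+\|y_{k+1}\|$. Since $\sigma_k^2/\beta_k\le2(\kappa^2a_k+a_{k+1})$, Lemma 3.2 shows that

$$\omega_m:=\sum_{k\ge m}\sigma_k^2/\beta_k\to0\qquad\text{as }m\to\infty.$$

In particular $\sigma_k\to0$, because $\beta_k\le\beta_0$. Let $P_t$, $t>0$, be the spectral projectors of $\hat G^*\hat G$, and let $s\in S$.

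*The high part.* By (3.10) we have $\|G_k(q_{k+1}-\hat q)\|=\|y_{k+1}-\ell_k(\hat q)\|\le\sigma_k$. Lemma 3.1 and $\gamma\varepsilon/R<1$ give

$$\|\hat G(q_{k+1}-s)\|=\|\hat G(q_{k+1}-\hat q)\|\le(\gamma+1)\sigma_k. \tag{3.11}$$

By (1.2), therefore, $(I-P_t)(q_n-s)\to0$ as $n\to\infty$, for every $t>0$.

*The low part.* Lemma 3.1 in the opposite direction, followed by (1.2) and (3.11), gives

$$\|G_kP_t(q_{k+1}-s)\|\le\gamma\|\hat G(q_{k+1}-s)\|+\frac{2\gamma\varepsilon}{R}\|y_k\|\le C\sigma_k,$$

where $C:=\gamma^2+\gamma+2$ does not depend on $t$. Summing (2.6) with $P=P_t$, we obtain

$$\|P_t(q_n-s)\|^2\le\|P_t(q_m-s)\|^2+2C\omega_m,\qquad\forall\,n\ge m.$$

Now add the two parts, let $n\to\infty$, and then let $t\downarrow0$. This yields

$$\limsup_{n\to\infty}\|q_n-s\|^2\le\|P_0(q_m-s)\|^2+2C\omega_m.$$

The first term on the right vanishes for $s=\hat q+P_0(q_m-\hat q)$, which belongs to $S$. Hence

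$$\limsup_{n,n'\to\infty}\|q_n-q_{n'}\|\le2\sqrt{2C\omega_m}$$

for every $m$, and $(q_n)$ is a Cauchy sequence. Its limit $\bar q$ lies in $S$ by (3.11).

*The states.* By (3.4), the map $v\mapsto v-e_u(\hat u,\hat q)^{-1}(e(v,\bar q)-f)$ has Lipschitz constant at most $\frac12$ on $B_R(\hat u)$, and it moves the center by at most $M\varepsilon\le R/2$. It thus has a fixed point $\bar u\in B_R(\hat u)$, which satisfies $e(\bar u,\bar q)=f$. By (3.9), the finite number $L:=\limsup_k\|u_k-\bar u\|$ obeys $L\le L/2$. So $u_k\to\bar u$, and $y_k\to0$ gives $E\bar u=z$. □

Since $a_k\to0$, we also recover the decay $\|Eu_k-z\|=o(\sqrt{\beta_k})$ of [1, (3.20)].

### 3.3 Convergence for Noisy Data

From now on, quantities computed from $z^\delta$ carry the superscript $\delta$. Those without it belong to the exact-data iteration with the same initial value and the same $\beta_k$. The discrepancy principle does not test the state equation, which leads to the condition

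$$Eu_k=z\quad\Longrightarrow\quad e(u_k,q_k)=f,\qquad\forall\,k\ge0. \tag{3.12}$$

It holds in particular if the exact residual never vanishes at a finite index.

**Theorem 3.4 (Convergence for Noisy Data).** *Let Assumption 1 and (3.6) hold, and let $(\bar u,\bar q)$ be the solution from Theorem 3.3. If (3.12) is satisfied, then for any data with $\|z^\delta-z\|\le\delta$,*

$$(u^\delta_{k_*},q^\delta_{k_*})\to(\bar u,\bar q)\quad\text{in }X\times Q,\quad\text{as }\delta\to0. \tag{3.13}$$

*If (3.12) is violated, then (3.13) still holds along every sequence of data with $\delta\to0$ and $k_*\to\infty$, but for the data $z^\delta=z$ the stopped iterates converge to a pair that does not satisfy (1.1).*

*Proof.* Let $\delta_n\to0$, with stopping indices $k_n$, which are finite for large $n$ by Lemma 3.2. By passing to subsequences, it suffices to treat the cases $k_n\to\infty$ and $k_n\equiv j$.

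Suppose that $k_n\to\infty$. Since $\bar q\in S$, we may use (3.8) and (3.9) with $(v,s)=(\bar u,\bar q)$. They show that

$$D_k^\delta:=\max\Big\{\big(\|q_k^\delta-\bar q\|^2+a_k^\delta\big)^{1/2},\ \frac{\|u_k^\delta-\bar u\|}{2M}\Big\}$$

is nonincreasing for $k\le k_*$. For fixed $m$, Proposition 2.1 gives $D_m^{\delta_n}\to D_m$, and so $\limsup_nD_{k_n}^{\delta_n}\le D_m$. By Theorem 3.3 and $a_m\to0$ we have $D_m\to0$, which proves (3.13) in this case.

Suppose that $k_n\equiv j$. By Proposition 2.1 the stopped iterates tend to $(u_j,q_j)$, and the discrepancy principle gives $Eu_j=z$. Under (3.12) this pair is a solution. It then satisfies the constraint (2.2) for $k=j$ and makes (2.1) vanish for exact data. The exact iteration is thus constant from index $j$ on, so $(u_j,q_j)=(\bar u,\bar q)$.

Finally, let (3.12) be violated, and let $j$ be the first index with $Eu_j=z$. Then $e(u_j,q_j)\ne f$, since otherwise the iteration would be constant from $j$ on and (3.12) would hold. For $z^\delta=z$ and all small $\delta>0$, the method stops at $j$ and returns $(u_j,q_j)$. □

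## 4 Examples

The following scalar examples show that (3.12) does not follow from the hypotheses of [1, Theorem 3.5]. In both we take $X=Y=Q=Z=\mathbb R$, $E=I$, $e(u,q)=A(u)-q$, $f=z=\hat u=\hat q=0$ and $\beta_k=1$.

**Example 4.1.** Let $A(u)=u$. Then $r=0$, and all nonlinearity conditions of [1] hold globally. Start from $(0,q_0)$, where $q_0\neq0$ is arbitrarily small. Since $|Eu_0-z^\delta|\le\delta$, the discrepancy principle stops at $k_*=0$ for every $\delta>0$. It returns $(0,q_0)$, which violates the state equation.

**Example 4.2.** Requiring $k_*\ge1$ does not remove the problem. Let $A(u)=u+\frac1{10}(1-\cos u)$. Since $0.9\le A'\le1.1$, the nonlinearity conditions hold globally with $\gamma_1=2/9$. For small $u_0\ne0$, put

$$q_0:=A(u_0)-A'(u_0)u_0=-u_0^2/20+O(u_0^4)\ne0.$$

The pair $(0,q_0)$ satisfies (2.2) for $k=0$ and makes (2.1) vanish for exact data. Hence $(u_1,q_1)=(0,q_0)$, and (3.12) fails at $k=1$.

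## 5 Conclusions and Outlook

Under Assumption 1, local convergence of the LMSQP-method rests on three estimates: the one-step inequality (2.6), the comparison (3.7), and the contraction (3.9) for the states. The simplification comes from the fact that a spectral projector of $\hat G^*\hat G$ does not increase $\|\hat Gh\|$. Each step can therefore be estimated by its own two residuals, and no comparison with a distant iterate is needed.

The splitting uses little that is specific to SQP-methods, so it may also shorten the analysis of other iterations. We have not pursued this here, nor the question of convergence rates.
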